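\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\snorm}[1]{\left\lVert#1\right\rVert_{\sup}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\Lip}{\mathrm{Lip}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\title{A Short Proof of Generalization Bounds for\\
Label Noise Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the time-independent generalization bounds of Huh and
Rebeschini for stochastic gradient descent (SGD) with label noise and for the
associated diffusion. One mean-square inequality covers a step of either
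process. Applied twice with the mini-batches held fixed, it bounds both the size
of the iterates and their sensitivity to a training example. No Wasserstein
semimetric, fourth moment or discretization estimate is needed. The resulting
bound is also stronger: it has no explicit dependence on the dimension and
decays as $n^{-1}$ in the sample size $n$ at every admissible learning rate,
compared with $n^{-2/3}$ at a tuned one. We dispense with a restriction on the
smoothness constant that conflicts with the other original hypotheses, and we
give an example that satisfies our assumptions and attains the rate.
\end{abstract}

\section{INTRODUCTION}

A basic task of learning theory is to explain when a small training loss implies
a small loss on fresh data. Algorithmic stability reduces this task to measuring
how the output reacts when one training example is exchanged \cite{BE,SSSS}.
Hardt, Recht and Singer \cite{HRS} carried this out for stochastic gradient
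descent (SGD) by following two runs that share their random choices.

Subsequent work has treated algorithms into which noise is injected on purpose.
For stochastic gradient Langevin dynamics (SGLD), whose noise is additive,
Farghly and Rebeschini \cite{FR} obtained bounds that do not grow with the
training time. Perturbing the labels instead produces noise that depends on the
current parameter. This variant has been studied mostly for its bias towards
flat minimizers \cite{Blanc,Damian}.

Huh and Rebeschini \cite[Theorem 3]{HR} gave time-independent generalization
bounds for label noise SGD and its continuous-time counterpart under uniform
dissipativity. Following \cite{FR}, they transfer a $2$-Wasserstein contraction
to a weighted semimetric, estimate fourth moments in both continuous and discrete
time, and reach SGD through a discretization bound. We show that these steps can
be avoided.

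\subsection{Contributions}

We prove that both algorithms have expected generalization error
$\mathcal{O}(\min\{\eta t,1\}/n)$ after $t$ steps of size $\eta$, for every
batch size. Both inequalities of \cite[Theorem 3]{HR} follow, with an explicit
constant and on the same range of learning rates. The only tools we take from
stochastic calculus are It\^o's formula and It\^o's isometry.

The simplification comes from the order in which expectations are taken. Uniform
dissipativity contracts distances in mean square, and a loss of quadratic growth
also calls for mean squares. However, the exchanged example enters a batch of
size $k$ with probability $k/n$, and the indicator of this event has $L^2$ norm
$\sqrt{k/n}$, which is too large. We therefore work in $L^2$ \emph{conditionally
on the batches} and average over the batches last.

The closest earlier arguments are those of \cite{HRS} and of Kozachkov, Wensing
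and Slotine \cite{KWS}, from which we take the recursion ``contract, then pay for
the exchanged example''. They obtain the rate $n^{-1}$ for Lipschitz losses and
bounded updates, neither of which is available here. Zhu et al.\ \cite{Zhu} allow
unbounded gradients, but measure generalization with a Lipschitz surrogate loss.
Controlling a smooth loss by a mean-square distance is an idea from
\cite{RRT,LY}, fixing the sampled indices is a familiar device (see e.g.\
\cite{Bassily}), and our It\^o computation is the standard synchronous coupling
behind the result of \cite{Wang} used in \cite{HR}. Our contribution is to combine
these ideas so that one inequality handles parameter-dependent noise, the
unbounded loss itself, and both algorithms. We use none of these results without
proof.

Section 2 fixes the setting. Section 3 states the results, and Section 4 proves
them in full. Section 5 compares hypotheses and proofs with \cite{HR}, and
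Section 6 concludes. The Appendix verifies an example.

\section{SETUP AND PRELIMINARIES}

Let $S=(z_1,\dots,z_n)$, with $z_i=(x_i,y_i)$, be an i.i.d.\ sample from a
distribution $\mathcal P$ on $\mathcal Z\subseteq\R^p\times\R$. The model
$f(\theta,x)$ is real-valued and differentiable in $\theta\in\R^d$. The loss, the
population risk and the empirical risk are
\[
\ell(\theta,z):=\tfrac12\big(f(\theta,x)-y\big)^2,\qquad
L_{\mathcal P}(\theta):=\E_{z\sim\mathcal P}\,\ell(\theta,z),\qquad
L_S(\theta):=\frac1n\sum_{i=1}^n\ell(\theta,z_i).
\]
As usual, $L_{\mathcal P}$ is taken to be finite. We write $|\cdot|$ for the
Euclidean norm of a vector and the Frobenius norm of a matrix.

\subsection{Generalization Error via Stability}

For a randomized algorithm $A$, put $\gen(A):=L_{\mathcal P}(A(S))-L_S(A(S))$.
Let $S^{i}$ be $S$ with $z_i$ replaced by an independent $z'\sim\mathcal P$. The
output $A(S^i)$ has the same law as $A(S)$ and is independent of $z_i$, so
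\begin{equation}\label{eq:replace}
\E\,\gen(A)=\frac1n\sum_{i=1}^n\E\big[\ell(A(S^i),z_i)-\ell(A(S),z_i)\big].
\end{equation}

\subsection{Label Noise Stochastic Gradient Descent and Its Flow}

Fix a learning rate $\eta>0$ and a label noise variance $\delta\ge0$. The batches
$B_1,B_2,\dots$ are independent uniform $k$-element subsets of $[n]$. A dataset
and a batch $B=\{j_1<\dots<j_k\}$ determine the \emph{coefficients}
\[
v(\theta):=\frac1k\sum_{j\in B}\nabla\ell(\theta,z_j),\qquad
H(\theta):=\frac{\sqrt\delta}{k}
\big[\nabla f(\theta,x_{j_1}),\dots,\nabla f(\theta,x_{j_k})\big]\in\R^{d\times k}.
\]
Given a $k$-dimensional Wiener process $W$, a \emph{step} with these coefficients
is the process
\begin{equation}\label{eq:step}
X_s=X_0-\int_0^s v(X^\circ_u)\,du+\sqrt\eta\int_0^s H(X^\circ_u)\,dW_u,
\qquad 0\le s\le\eta,
\end{equation}
where $X^\circ_u:=X_u$ for the flow and $X^\circ_u:=X_0$ for SGD. In the second
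case $X_\eta=X_0-\eta v(X_0)+\eta H(X_0)\xi$ with $\xi\sim\mathcal N(0,I_k)$.
This is a gradient step after adding independent $\mathcal N(0,\delta)$ noise to
the labels.

A \emph{run} $(X_s)_{s\ge0}$ starts at $\theta_0\sim\mu_0$ and concatenates steps
with batches $B_1,B_2,\dots$. Its output $X_{\eta t}$ is denoted $\Theta_{\eta t}$
for the flow and $\theta_t$ for SGD. These are the two algorithms of \cite{HR}.
The data, $\theta_0$, $W$ and the batches are mutually independent, and everything
except $W$ is included in the filtration at time zero.

\subsection{Conditional Mean-Square Distance}

For a random vector or matrix $U$, and for a process $(U_s)$ over one step, set
\[
\norm{U}:=\big(\E\big[\,|U|^2\mid B_1,B_2,\dots\big]\big)^{1/2},\qquad
\snorm{U}:=\sup_{0\le s\le\eta}\norm{U_s}.
\]
By independence, $\norm{\cdot}$ is the ordinary $L^2$ norm computed with a
deterministic sequence of batches. For progressively measurable $P$ and $Q$,
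Minkowski's inequality and It\^o's isometry give
\begin{equation}\label{eq:integral}
\snorm{\int_0^{\cdot}P_u\,du+\sqrt\eta\int_0^{\cdot}Q_u\,dW_u}
\le\eta\big(\snorm{P}+\snorm{Q}\big).
\end{equation}

\subsection{Assumptions}

\begin{assumption}[\textbf{A1}]
The flow is $\alpha$-uniformly dissipative for some $\alpha>0$: for every
dataset, every batch and all $\theta,\theta'\in\R^d$,
\[
-2\langle v(\theta)-v(\theta'),\theta-\theta'\rangle
+\eta\,|H(\theta)-H(\theta')|^2\le-\alpha|\theta-\theta'|^2 .
\]
\end{assumption}

\begin{assumption}[\textbf{A2}]
The gradient $\nabla\ell(\cdot,z)$ is $M$-Lipschitz for every $z$.
\end{assumption}

\begin{assumption}[\textbf{A3}]
The model $f(\cdot,x)$ is $\ell_f$-Lipschitz for every $x$.
\end{assumption}

\begin{assumption}[\textbf{A4}]
The initial point satisfies $\sigma:=(\E|\theta_0|^2)^{1/2}<\infty$.
\end{assumption}

These are the assumptions of \cite{HR} with two requirements removed: that
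$M<\alpha/2$ (see Section~\ref{sec:settings}), and that the fourth moment
$\sigma_4$ of $\mu_0$ be finite. We keep the same range of learning rates,
\[
\eta\le\eta_{\max}:=\min\Big\{\frac1m,\frac{m}{2M^2}\Big\},\qquad m:=\frac\alpha4 .
\]
The scale of the data enters through
$\Gamma:=(\E_{z\sim\mathcal P}|\nabla\ell(0,z)|^2)^{1/2}$. It is automatically
finite, because \textbf{A3} gives $\Gamma^2\le2\ell_f^2L_{\mathcal P}(0)$.

By \textbf{A1}, \textbf{A2} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Hlip}
0\le\eta\,|H(\theta)-H(\theta')|^2\le(2M-\alpha)|\theta-\theta'|^2 .
\end{equation}
Hence $\kappa:=m/M\le1/2$. For $\eta\le\eta_{\max}$ we get
$\eta\Lip(v)\le\eta M\le\kappa/2\le1/4$ and
$\eta^2\Lip(H)^2\le\kappa(1-2\kappa)\le1/8$, and therefore
\begin{equation}\label{eq:small}
m\eta\le\tfrac18,\qquad \eta\big(\Lip(v)+\Lip(H)\big)\le\tfrac23 .
\end{equation}
By \eqref{eq:integral} and \eqref{eq:small}, Picard iteration for \eqref{eq:step}
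contracts in $\snorm{\cdot}$. So whenever $\norm{X_0}<\infty$, the step is well
defined and $\snorm{X}<\infty$.

\section{MAIN RESULTS}

\subsection{The Perturbed Contraction Property}

The first result compares two steps that may differ in both their starting points
and their coefficients.

\begin{theorem}[Perturbed contraction]\label{thm:step}
Suppose \textbf{A1}--\textbf{A3} hold and $\eta\le\eta_{\max}$. Let $X$ and $Y$ be
steps of the same algorithm, driven by the same $W$, with
$\norm{X_0},\norm{Y_0}<\infty$. Let $X$ have coefficients $(v,H)$, and let $Y$ have
coefficients $(\widehat v,\widehat H)$ that either come from a second dataset or
vanish identically. Then, for $0\le s\le\eta$,
\[
\norm{X_s-Y_s}\le(1-ms)\norm{X_0-Y_0}+3\eta a,\qquad
a:=\snorm{(v-\widehat v)(Y^\circ)}+\snorm{(H-\widehat H)(Y^\circ)} .
\]
\end{theorem}

\subsection{Generalization Error Bounds}

Define
\[
\Lambda:=\Gamma+\ell_f\sqrt\delta,\qquad
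r:=\sigma+\frac{4\Lambda}{m},\qquad
K:=\Lambda+Mr .
\]

\begin{theorem}[Generalization error bounds]\label{thm:gen}
Suppose \textbf{A1}--\textbf{A4} hold and $\eta\le\eta_{\max}$. For every
$1\le k\le n$ and $t\in\mathbb N$,
\[
\max\big\{|\E\,\gen(\Theta_{\eta t})|,\ |\E\,\gen(\theta_t)|\big\}
\le\frac{6K^2}{n}\min\Big\{\eta t,\frac4\alpha\Big\}.
\]
\end{theorem}

\begin{corollary}[The bounds of {\cite[Theorem 3]{HR}}]\label{cor:HR}
Under the same hypotheses, with $C_2=C_3=4K^2$,
\begin{align*}
|\E\,\gen(\Theta_{\eta t})|&\le C_2\min\Big\{\eta t,\frac{n(\eta+2/\alpha)}{n-k}\Big\}\,
\frac1n\Big(\frac{\eta}{k^{1/2}}+\eta^{1/2}+k^{1/2}+\frac{k}{\eta^{1/2}}\Big),\\
|\E\,\gen(\theta_t)|&\le C_3\min\Big\{\eta t,\frac{n(\eta+2/\alpha)}{n-k}\Big\}
\Big[\frac1n\Big(\frac{\eta}{k^{1/2}}+\eta^{1/2}+k^{1/2}+\frac{k}{\eta^{1/2}}\Big)
+\eta+\frac{\eta}{k^{1/2}}\Big].
\end{align*}
For $k=n$ the minimum is read as $\eta t$.
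\end{corollary}

\begin{remark}[Sample size dependence]
For large $t$ and fixed $k$, the second bound of Corollary~\ref{cor:HR} is at best
of order $n^{-2/3}$, which requires $\eta\asymp n^{-2/3}$. Theorem~\ref{thm:gen}
gives $n^{-1}$ without tuning $\eta$. Lemma~\ref{lem:example} shows that this rate
is optimal.
\end{remark}

\begin{remark}[Dimension dependence]
The constant $K$ is a polynomial in $M$, $1/m$, $\ell_f\sqrt\delta$, $\sigma$ and
$\Gamma$. The explicit growth of order $d^{5/2}$ reported in \cite{HR} is absent.
Equation~\eqref{eq:constants} bounds $C_2$ and $C_3$ in terms of the parameters
used there.
\end{remark}

\section{PROOFS}

\subsection{Proof for Perturbed Contraction}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
Let $Z$ be the step that starts at $Y_0$, has coefficients $(v,H)$ and is driven
by $W$. We bound $X-Z$ and $Z-Y$ and add the results.

\emph{Same coefficients.} Put $\Delta:=X_0-Y_0$. For the flow, It\^o's formula and
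\textbf{A1} show that $e^{\alpha s}|X_s-Z_s|^2$ has non-positive drift. Being
non-negative, it is a supermartingale. Since $ms\le1/8$,
\[
\norm{X_s-Z_s}\le e^{-2ms}\norm{\Delta}\le(1-ms)\norm{\Delta}.
\]
For SGD, $W_s$ is centered and independent of the data and the starting points.
Expanding the square and using \textbf{A1}, \textbf{A2} and $M^2s\le m/2$, we get
\begin{align*}
\norm{X_s-Z_s}^2
&=\norm{\Delta-s\big(v(X_0)-v(Y_0)\big)}^2+s\eta\norm{H(X_0)-H(Y_0)}^2\\
&\le(1-4ms+M^2s^2)\norm{\Delta}^2\le(1-ms)^2\norm{\Delta}^2 .
\end{align*}

\emph{Same starting point.} For either algorithm, \eqref{eq:integral} and
\eqref{eq:small} give
\[
\snorm{Z-Y}
\le\eta\snorm{v(Z^\circ)-\widehat v(Y^\circ)}
+\eta\snorm{H(Z^\circ)-\widehat H(Y^\circ)}
\le\tfrac23\snorm{Z-Y}+\eta a .
\]
The left side is finite, so it is at most $3\eta a$.
\end{proof}

\subsection{Proof for Generalization Error Bounds}

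We first compare a run with the process that stays at the origin.

\begin{lemma}[Moment bound]\label{lem:moment}
Under the hypotheses of Theorem~\ref{thm:gen}, a run of either algorithm satisfies
$\norm{X_s}\le r$ for all $s\ge0$ and every sequence of batches.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:step} with $Y\equiv0$ and $(\widehat v,\widehat H)=(0,0)$.
Here $a=\norm{v(0)}+\norm{H(0)}\le\Lambda$, so
\[
\norm{X_{\eta t+s}}\le(1-ms)\norm{X_{\eta t}}+3\eta\Lambda,\qquad0\le s\le\eta .
\]
Taking $s=\eta$ gives $\norm{X_{\eta t}}\le\sigma+3\Lambda/m$ by induction on $t$.
At intermediate times the bound increases by at most $3\eta\Lambda\le\Lambda/m$.
\end{proof}

Next we compare it with the run on a neighboring dataset.

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Fix $i$. Let $X$ and $Y$ be the runs on $S$ and $S^i$ with the same initial point,
batches and Wiener process, and put $D_t:=\norm{X_{\eta t}-Y_{\eta t}}$. By
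\textbf{A2}, $|\nabla\ell(\theta,z)|\le|\nabla\ell(0,z)|+M|\theta|$ for all $\theta$
and $z$. Lemma~\ref{lem:moment} applies to both runs and yields
\begin{equation}\label{eq:grad}
\norm{\nabla\ell\big((1-\lambda)X_s+\lambda Y_s,\,z\big)}\le\Gamma+Mr
\qquad\text{for } z\in\{z_i,z'\},\ \lambda\in[0,1],\ s\ge0 .
\end{equation}

Apply Theorem~\ref{thm:step} to the $t$-th step. If $i\notin B_t$, the coefficients
agree and $a=0$. If $i\in B_t$, they differ in one summand of $v$ and one column
of $H$, so \eqref{eq:grad} and \textbf{A3} give
$a\le\frac2k(\Gamma+Mr)+\frac2k\ell_f\sqrt\delta=2K/k$. Thus $D_0=0$ and
\[
D_t\le(1-m\eta)D_{t-1}+\frac{6\eta K}{k}\,\mathbf 1\{i\in B_t\}.
\]
Now average over the batches. Since $\mathbb P(i\in B_t)=k/n$,
\[
\E D_t\le\frac{6\eta K}{n}\sum_{j=0}^{t-1}(1-m\eta)^j
\le\frac{6K}{n}\min\Big\{\eta t,\frac1m\Big\}.
\]
Finally, integrate $\nabla\ell(\cdot,z_i)$ along the segment from $X_{\eta t}$ to
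$Y_{\eta t}$. The conditional Cauchy--Schwarz inequality and \eqref{eq:grad} give
\[
\E\big|\ell(Y_{\eta t},z_i)-\ell(X_{\eta t},z_i)\big|
\le(\Gamma+Mr)\,\E D_t\le K\,\E D_t .
\]
Both losses are integrable, as $\ell(\theta,z)\le2\ell(0,z)+\ell_f^2|\theta|^2$.
Substituting into \eqref{eq:replace} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:HR}]
The minimum in Theorem~\ref{thm:gen} is at most twice the minimum in the
corollary, and $\eta^{1/2}+k^{1/2}+k\eta^{-1/2}\ge3$.
\end{proof}

\begin{remark}[Uniform stability]
The same proof applies to two deterministic neighboring datasets and any test
point, once $\Gamma$ is replaced by $\sup_z|\nabla\ell(0,z)|$. When this supremum
is finite, both algorithms are therefore uniformly stable in the sense of
\cite{HRS}, with the bound of Theorem~\ref{thm:gen}.
\end{remark}

\section{COMPARISON WITH THE EARLIER ANALYSIS}

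\subsection{Comparison of Settings}\label{sec:settings}

The smoothness assumption in \cite{HR} includes the clause $M<\alpha/2$. This is
incompatible with \eqref{eq:Hlip}: uniform dissipativity makes every mini-batch
loss $(\alpha/2)$-strongly convex, so $M\ge\alpha/2$. Read literally,
\cite[Theorem 3]{HR} is thus true with any constants, for lack of instances. Our
proof does not rest on this observation. We have deleted the clause, and the
remaining assumptions can be satisfied.

\begin{lemma}[An exactly solvable case]\label{lem:example}
Let $f(\theta,x)=\sqrt{1+|\theta-x|^2}$ and $\mathcal Z=\R^d\times\{0\}$, with
$\E x=0$ and $\E|x|^2<\infty$. Take $\theta_0=0$, $\delta=1$ and $\eta\le1/8$. Then
\textbf{A1}--\textbf{A4} hold with $\alpha=M=\ell_f=1$, and we have
$\eta_{\max}=1/8$ and $\Gamma^2=\E|x|^2$. For every batch size,
\[
\E\,\gen(\Theta_{\eta t})=\big(1-e^{-\eta t}\big)\frac{\Gamma^2}{n},\qquad
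\E\,\gen(\theta_t)=\big(1-(1-\eta)^t\big)\frac{\Gamma^2}{n}.
\]
\end{lemma}

The computation is in Appendix~\ref{app:example}. Both errors are at least
$\Gamma^2\min\{\eta t,1\}/(2n)$, so Theorem~\ref{thm:gen} has the correct order in
$n$, $k$, $\eta$ and $t$.

The example also shows that any valid constant must depend on the scale of the
data. In \cite{HR} this role belongs to the parameter $b$, which enters the proofs
through the dissipativity inequality
\begin{equation}\label{eq:diss}
\langle\theta,\nabla\ell(\theta,z)\rangle\ge m|\theta|^2-b
\qquad\text{for all }\theta\text{ and }z .
\end{equation}
The closed formula assigned to $b$ in \cite[Lemma 8]{HR} presupposes $M<\alpha/2$
and does not involve the data. By the example it cannot be kept once that clause
is deleted, so we read $b$ as any constant for which \eqref{eq:diss} holds. Every
such $b$ controls $\Gamma$, as in \cite[Lemma A.3]{FR}. Indeed, for
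$g=\nabla\ell(0,z)$ and $\theta=-g/M$, \textbf{A2} bounds the left side of
\eqref{eq:diss} by $\langle\theta,g\rangle+M|\theta|^2=0$, whence
$|g|\le M\sqrt{b/m}$. Together with $\sigma\le\sigma_4^{1/4}$, this shows that the
constants of Corollary~\ref{cor:HR} satisfy
\begin{equation}\label{eq:constants}
C_2=C_3\le4\bigg[M\sigma_4^{1/4}
+\Big(1+\frac{4M}{m}\Big)\Big(M\sqrt{b/m}+\ell_f\sqrt\delta\Big)\bigg]^2 .
\end{equation}
This expression replaces the constants of \cite{HR}, which depend on the same
parameters and also on $d$ and on three parameters $\varphi,R,\varepsilon$ of the
semimetric.

\subsection{Label Noise and the Decay Rate}

Table~\ref{table} lists what becomes of each component of the earlier proof. The
rate $n^{-2/3}$ there arises from balancing a divergence term $1/(n\sqrt\eta)$
against a discretization term $\eta$. Here an exchanged example moves a step by
only $\mathcal O(\eta/k)$, and SGD is never compared with the flow, so neither
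loss occurs.

\begin{table}[ht]
\centering
\caption{Components of the two proofs.}\label{table}
\medskip
\begin{tabular}{|l|l|}
\hline
In \cite{HR} & Here\\
\hline\hline
Semimetric contraction (Theorem 2, Lemma 3) & First half of the proof of Theorem~\ref{thm:step}\\
Divergence bound (Lemma 5) & Second half of that proof\\
Higher moments (Lemmas 1 and 2) & Theorem~\ref{thm:step} with $Y\equiv0$\\
From the semimetric to the loss (Lemma 4) & Cauchy--Schwarz\\
Discretization (Lemma 6), weak triangle inequality & Not needed\\
\hline
\end{tabular}
\end{table}

Under these assumptions the rate $n^{-1}$ is due to contraction and is not
special to label noise. Theorem~\ref{thm:gen} allows $\delta=0$. It also extends to
SGLD at inverse temperature $\beta$, which is \eqref{eq:step} with a
$d$-dimensional $W$ and the constant matrix $H=\sqrt{2/(\beta\eta)}\,I_d$. The
proof applies with $\sqrt{2d/(\beta\eta)}$ in place of $\ell_f\sqrt\delta$ and
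gives $\mathcal O(n^{-1})$ for each fixed $\eta\le\eta_{\max}$. The slower SGLD
rate in \cite{FR} is proved under \eqref{eq:diss} in place of \textbf{A1}, a
setting that admits non-convex losses.

\section{CONCLUSION}

With the mini-batches held fixed, one perturbed contraction inequality yields the
generalization bounds for label noise SGD and its flow, at the optimal rate
$n^{-1}$. The argument uses uniform dissipativity on every batch, and hence strong
convexity of the mini-batch losses. It does not address the question raised in
\cite{HR} of what holds under weaker forms of dissipativity.

\appendix
\section{VERIFICATION OF THE EXAMPLE}\label{app:example}

\begin{proof}[Proof of Lemma~\ref{lem:example}]
The loss is $\frac12(1+|\theta-x|^2)$, so $M=1$, $\Gamma^2=\E|x|^2$ and
$v(\theta)=\theta-\frac1k\sum_{j\in B}x_j$. The gradient $\nabla f=(\theta-x)/f$ has
norm at most $1$, and the Hessian $(I-\nabla f\nabla f^\top)/f$ has operator norm
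at most $1$. Thus $\ell_f=1$, and the left side of \textbf{A1} is at most
$(-2+\eta/k)|\theta-\theta'|^2\le-|\theta-\theta'|^2$.

Let $\bar x:=\frac1n\sum_ix_i$. Put $q:=e^{-\eta}$ for the flow and $q:=1-\eta$ for
SGD. The drift is affine and the noise is centered, so
\[
\E[X_{\eta(t+1)}\mid S]=q\,\E[X_{\eta t}\mid S]+(1-q)\bar x ,
\]
and hence $\E[X_{\eta t}\mid S]=(1-q^t)\bar x$. Since $\E x=0$,
\[
L_{\mathcal P}(\theta)-L_S(\theta)
=\langle\theta,\bar x\rangle+\frac12\Big(\E|x|^2-\frac1n\sum_{i=1}^n|x_i|^2\Big).
\]
The last term has mean zero. The expected generalization error is therefore
$(1-q^t)\,\E|\bar x|^2=(1-q^t)\Gamma^2/n$.
\end{proof}

\end{document}
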